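# Adaptive Ellipse Tracking: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Ellipses give a compact description of noisy planar data, from outlines in images to the state-space loops of breathing signals [1]. Under algebraic distance the best-fitting ellipse is a generalized eigenvector, and Ruan and Fessler [2] proposed a recursion for tracking it. Their main result, Theorem 1 of [2], asserts convergence when the gains are asymptotically bounded by $2/(\kappa+1)$, where $\kappa$ is a condition number. As printed, that statement puts no condition on the starting point and is false. It remains false on the starting region used in their proof.

In this report we supply the missing hypotheses and give a short proof. For a fixed positive definite data matrix, and gains in $(0,1)$ with divergent sum, we prove convergence in two cases:

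- from every start near the solution, when the upper limit of the gains is strictly below $2/(\kappa+1)$;
- from every ellipse satisfying the linear side condition of [2], when the gains obey an explicit bound that depends on the start.

The proof rests on two scalar inequalities and a telescoping sum. Counterexamples in the Appendix show why the restrictions are needed.

## II. The Fitting Model and Its Eigenvectors

A vector $a\in\mathbb R^6$ lists the coefficients of a conic in the monomials $x^2,xy,y^2,x,y,1$. The sum of squares of this polynomial over the sample points is a quadratic form $a^TSa$. As in [2], we assume throughout that $S$ is positive definite. In $3\times3$ blocks, let

$$
S=\begin{bmatrix}E&B\\B^T&D\end{bmatrix},\quad
W=\begin{bmatrix}E&0\\0&-D\end{bmatrix},\quad
C=\begin{bmatrix}\tilde C&0\\0&0\end{bmatrix},\quad
\tilde C=\begin{bmatrix}0&0&2\\0&-1&0\\2&0&0\end{bmatrix}.
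$$

We call $a$ an *ellipse* if $a^TCa>0$. Fitzgibbon, Pilu and Fisher [3] minimize $a^TSa$ subject to $a^TCa=1$. The minimizer solves $Sa=\lambda Ca$ with $\lambda>0$. The recursion of [2] for finding it is

$$
a_{n+1}=\eta_n\frac{a_n^TWa_n}{a_n^TCa_n}\,S^{-1}Ca_n+(1-\eta_n)a_n,\qquad \eta_n\in(0,1). \tag{2.1}
$$

The only earlier convergence argument for (2.1) that we know is the one in [2]. It reduces to three dimensions by block inversion, passes to a differential equation by stochastic approximation, applies Lyapunov's theorem, and returns to discrete time through a case analysis of poles. We need none of these steps. We keep from [2] the expansion in eigenvectors, and we follow the ratios of the coefficients, as in the classical proof for the power method [4]. Rao, Principe and Wong [5] studied a closely related fixed-point update for positive definite pairs. Direct discrete-time analysis of other adaptive eigenvector rules appears in [6, 7]. We recall [5–7] from memory and use no result from them.

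Write $a=[p;q]$ with $p,q\in\mathbb R^3$. We call $a$ *consistent* if the lower half of $Sa$ vanishes, that is, if $q=-D^{-1}B^Tp$. This is the side condition imposed in the proof in [2]; see equation (3.7) there.

**Lemma 1:** There is a basis $v_1,\dots,v_6$, orthonormal for the inner product defined by $S$, such that

$$
S^{-1}Cv_k=\mu_kv_k,\qquad \mu_1>0>\mu_3\ge\mu_2,\qquad \mu_4=\mu_5=\mu_6=0 .
$$

The consistent vectors form the span of $v_1,v_2,v_3$, and they satisfy $a^TWa=a^TSa$.

*Proof:* Take $v_k=S^{-1/2}u_k$, where the $u_k$ are orthonormal eigenvectors of $S^{-1/2}CS^{-1/2}$. Congruent symmetric matrices have the same numbers of positive, negative and zero eigenvalues (Sylvester's law of inertia). The eigenvalues of $C$ are $2,-1,-2,0,0,0$, which gives the signs.

For $k\le3$, the lower half of $Sv_k=Cv_k/\mu_k$ vanishes. So $v_1,v_2,v_3$ span the three-dimensional space of consistent vectors. Finally, $a^TSa-a^TWa=2q^T(B^Tp+Dq)$, which is zero on that space. ■

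The desired eigenvector is $v_1$. Eliminating $q$ from $Sa=\lambda Ca$ shows that $\lambda_k=1/\mu_k$, $k\le3$, are the eigenvalues of the pair $(\tilde S,\tilde C)$, where $\tilde S=E-BD^{-1}B^T$. The condition number in [2] is $\kappa=\max|\lambda_k|/\min|\lambda_k|$. We also put

$$
\nu_k=-\frac{\mu_k}{\mu_1}\quad(k\ge2),\qquad \nu=\nu_2,\qquad \tau(a)=\mu_1\frac{a^TWa}{a^TCa}.
$$

Then $0\le\nu_k\le\nu\le\kappa$ and $\tau(v_1)=1$.

## III. Convergence of the Recursion

We say that the recursion *converges* if every step is defined and $a_n\to cv_1$ for some $c\ne0$.

**Theorem 1:** Let $\eta_n\in(0,1)$ and $\sum_n\eta_n=\infty$. Recursion (2.1) converges in each of the following cases.

**(a)** The gains satisfy $\limsup\eta_n<2/(\nu+1)$, and $a_0$ lies in a sufficiently narrow open cone about $\pm v_1$ in $\mathbb R^6$. The cone depends on $S$ and the gains. The gain condition holds in particular if $\limsup\eta_n<2/(\kappa+1)$.

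**(b)** The start $a_0$ is any consistent ellipse, and $\bar\eta=\sup_n\eta_n$ satisfies

$$
2+(\nu-1)\,\tau(a_0)<2/\bar\eta. \tag{3.1}
$$

For $a=\sum_k\theta_kv_k$ with $\theta_1\neq0$, define the *slopes* $t=(t_2,\dots,t_6)$ by $t_k=\theta_k/\theta_1$. Since $\tau$ is unchanged by scaling, it is a rational function $\tau(t)$ of the slopes, with $\tau(0)=1$. A *box* is a set $Q=\{t:|t_k|\le b_k\text{ for all }k\}$ with all $b_k\ge0$. Both cases of Theorem 1 follow from the next statement.

**Theorem 2:** Let $\eta_n\in(0,1)$, $\eta_n\le\bar\eta$ and $\sum_n\eta_n=\infty$. Suppose that at every point of a box $Q$ the function $\tau$ is defined and

$$
\tau>0,\qquad 2+(\nu-1)\tau<2/\bar\eta. \tag{3.2}
$$

Then (2.1) converges from every $a_0$ whose slopes lie in $Q$.

*Proof:* By Lemma 1, a step with gain $\eta$ multiplies each coefficient $\theta_k$ by a scalar $m_k$, where

$$
m_1=1-\eta+\eta\tau,\qquad m_k=1-\eta-\eta\tau\nu_k\quad(k\ge2). \tag{3.3}
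$$

By (3.2) and compactness, there is $\delta\in(0,1)$ such that $\tau$ and $2/\bar\eta-2-(\nu-1)\tau$ are both at least $\delta(1+\tau)$ on $Q$. If the current slopes lie in $Q$, then $0<m_1\le1+\tau$, and for $k\ge2$,

$$
\begin{aligned}
m_1-m_k&=\eta\,\tau(1+\nu_k)\ \ge\ \delta\eta\,m_1,\\
m_1+m_k&=\eta\,[\,2/\eta-2-(\nu_k-1)\tau\,]\ \ge\ \delta\eta\,m_1 .
\end{aligned} \tag{3.4}
$$

Hence $|m_k/m_1|\le1-\delta\eta$, so every slope shrinks by at least this factor. By induction, all steps are defined and the slope vector $t^{(n)}$ of $a_n$ stays in $Q$, with

$$
\|t^{(n+1)}\|\le(1-\delta\eta_n)\,\|t^{(n)}\|. \tag{3.5}
$$

Since $\sum\eta_n=\infty$, this gives $t^{(n)}\to0$.

It remains to control the scale. Telescoping (3.5) gives $\sum_n\eta_n\|t^{(n)}\|\le\|t^{(0)}\|/\delta$. The function $\tau$ is smooth on the compact convex set $Q$, so $|\tau(t)-1|\le L\|t\|$ there for some $L$. The successive multipliers of $\theta_1$ are the positive numbers $1+\eta_n(\tau(t^{(n)})-1)$, and their deviations from $1$ are therefore absolutely summable. Their product has a finite positive limit. Thus $\theta_1$ tends to some $c\ne0$, and $a_n\to cv_1$. ■

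*Proof of Theorem 1:* (a) Choose $\bar\eta<2/(\nu+1)$ and $N$ such that $\eta_n\le\bar\eta$ for $n\ge N$. Then (3.2) holds at $t=0$, and by continuity on a box $Q$ with all $b_k>0$. Each of the first $N$ steps fixes $v_1$, is continuous near $v_1$, and commutes with nonzero scaling. So the slopes of $a_N$ lie in $Q$ for all $a_0$ in an open cone about $\pm v_1$. Apply Theorem 2 from time $N$.

(b) By Lemma 1, a consistent ellipse has $\theta_1\ne0$ and $t_4=t_5=t_6=0$, and

$$
\tau=\frac{1+t_2^2+t_3^2}{1-\nu_2t_2^2-\nu_3t_3^2} \tag{3.6}
$$

with positive denominator. Take $b_k=|t_k^{(0)}|$. Since (3.6) increases with $|t_2|$ and $|t_3|$, we have $1\le\tau\le\tau(a_0)$ on $Q$. The second inequality of (3.2) follows from (3.1) if $\nu\ge1$, and from $\bar\eta\le1$ if $\nu<1$. Apply Theorem 2. ■

## IV. Scope of the Result

The argument in [2] has two parts, and Theorem 1 strengthens both.

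The first part concerns small gains and consistent starts in the region

$$
\Omega=\{\nu_k\theta_k^2\le\theta_1^2/2,\ \ k=2,3\}.
$$

Every point of $\Omega$ at which (2.1) is defined is an ellipse. Case (b) covers all consistent ellipses and says how small the gains must be. If $\nu<1$, then (3.1) is automatic, so any gains in $(0,1)$ with divergent sum will do.

The second part concerns local stability under the bound $2/(\kappa+1)$. Case (a) proves local convergence under the bound $2/(\nu+1)\ge2/(\kappa+1)$. It also allows inconsistent starts, which arise when new data change $S$.

The two parts cannot be merged into convergence on all of $\Omega$ under the bound $2/(\kappa+1)$, as Claim 4 shows. The borderline case $\limsup\eta_n=2/(\kappa+1)$ is covered by (a) when $\nu<\kappa$, and it can fail whenever $\nu=\kappa$ (Claim 3). Finally, under the gain conditions of (a), every convergent run has slopes tending to zero, so it satisfies the hypotheses of Theorem 2 from some time on. For such gains, Theorem 2 therefore accounts for every convergent run.

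## V. Appendix

The proof of Theorem 1 does not use the following claims. They explain its hypotheses.

- **Claim 1:** For every $S$ and all gains, convergence fails from some consistent vector, and also from some inconsistent ellipse.

  *Proof:* The consistent vector $v_2$ is a fixed point of (2.1). Next take $e=[0;q]$ with $q\ne0$, so that $Ce=0$. The quadratic $s\mapsto(v_1+se)^TW(v_1+se)$ equals $1$ at $s=0$ and has leading coefficient $-q^TDq<0$, so it has a real root $s$. Then $a_0=v_1+se$ is an ellipse with $\tau(a_0)=0$, and it is inconsistent by Lemma 1. Every step reduces to $a_{n+1}=(1-\eta_n)a_n$, so the direction never changes. ■

- **Claim 2:** If $\sum\eta_n<\infty$, a run converges only if it reaches a multiple of $v_1$ in finitely many steps. In particular, no start with $\theta_4\ne0$ converges.

  *Proof:* Along a convergent run $\tau\to1$, so every multiplier in (3.3) is $1+O(\eta_n)$. A product of such factors tends to zero only if one factor is zero. The multiplier $m_4=1-\eta_n$ is never zero. ■

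- **Claim 3:** Let $a_0=v_1+tv_2$ with $t\ne0$.

  (i) If $\nu>1$ and the gain is a constant $\eta$, the recursion converges if and only if $a_0$ is an ellipse satisfying (3.1). If $\eta\ge2/(\nu+1)$, it converges for no such $t$.

  (ii) If $\nu=1$, $|t|<1$ and $\eta_n=1-2^{-n-2}$, it does not converge.

  *Proof:* The iterates stay in the span of $v_1$ and $v_2$, where $\tau=(1+t^2)/(1-\nu t^2)$.

  (i) Sufficiency is Theorem 1(b). The slopes of the ellipses satisfying (3.1) form an interval $G$ symmetric about $0$, which is empty if $\eta\ge2/(\nu+1)$. At a slope outside $G$ where the step is defined, either $\tau<0$, or $\tau>0$ and (3.1) fails. In both cases (3.3) gives

  $$
  m_1^2-m_2^2=\eta^2(1+\nu)\,\tau\,[\,2/\eta-2-(\nu-1)\tau\,]\le0 .
  $$

  So either $\theta_1$ becomes zero and stays zero, or $|t|$ does not decrease and remains outside $G$. The slope therefore cannot tend to zero.

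  (ii) While $|t|<1$ we have $m_1\ge1$ and $m_1+m_2=2^{-n-1}$. Hence $1-2^{-n-1}\le|m_2/m_1|<1$, and $|t|$ decreases to a positive limit. ■

- **Claim 4:** There are planar data, a consistent start in the interior of $\Omega$, and a constant gain below $2/(\kappa+1)$ for which the recursion does not converge.

  *Proof:* Take the eight points $(\cos(j\pi/4),\sin(j\pi/4))$, $0\le j\le7$, together with 24 samples at the origin. The coefficient vectors of

  $$
  x^2+y^2-\tfrac14,\qquad x^2-y^2,\qquad 2xy,\qquad x,\qquad y,\qquad 1
  $$

  are mutually orthogonal for both $S$ and $C$. Their values of $a^TSa$ are $6,4,4,4,4,32$, and their values of $a^TCa$ are $4,-4,-4,0,0,0$. So $S$ is positive definite, $\mu_1=2/3$ and $\mu_2=\mu_3=-1$. This gives $\nu=\kappa=3/2$ and $2/(\kappa+1)=4/5$.

  Let $\eta_n=2/3$ and $a_0=v_1+\frac12v_2$. This start is interior to $\Omega$, since $\nu_2t_2^2=3/8<1/2$. At $t_2=\pm\frac12$ we have $\tau=2$, $m_1=5/3$ and $m_2=-5/3$. Therefore

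  $$
  a_n=(5/3)^n\left(v_1+\tfrac12(-1)^nv_2\right),
  $$

  and the estimate alternates forever between two wrong ellipses. ■
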